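# A Uniform Law of Iterated Logarithm and the Critical Penalty for Finite Mixtures of Exponential Families

Claude

*Autonomous unpublished manuscript*

We bound the log-likelihood ratio of finite mixtures of an arbitrary exponential family, uniformly over the whole natural parameter space $\Theta\subset\mathbb R^D$. Suppose the data come from such a mixture with parameters in the interior of $\Theta$. For a fixed number of fitted components and any $\gamma>(D-1)/2$, the ratio is almost surely at most $\gamma\sum_j\log(1+|\theta_j|)+O(\log\log n)$. Every fixed finite penalty of at least this size makes the penalized maximum likelihood estimator, of the true or a larger order, strongly consistent in Hellinger distance at the rate $\sqrt{\log\log n/n}$. Below $(D-1)/2$ the penalized likelihood of Gamma, Dirichlet, Wishart and von Mises–Fisher mixtures is unbounded. With a conjugate prior as penalty, BIC is strongly consistent without compactness and without a bound on the order, provided the true density is not a limit of mixtures with fewer components.

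Keywords: *exponential families, finite mixtures, penalized maximum likelihood estimation, law of iterated logarithm, cap coverings, order estimation*

## 1 Introduction

Many mixture models in use have components from an exponential family, such as the normal, Gamma, Dirichlet, Wishart or von Mises–Fisher family. In each of these examples a component can collapse onto an observation, so that the likelihood is unbounded. The usual remedy is a penalty. We ask whether a penalty works for every exponential family, and how large it has to be.

So far the first question has been treated family by family. For univariate normal and location-scale mixtures see Ciuperca et al. [10], Chen et al. [9] and Tanaka [20]. For Gamma mixtures see Chen et al. [7], for von Mises–Fisher mixtures Ng [17], and for a survey Chen [6]. The multivariate normal case is due to Chen and Tan [8]. Alexandrovich [1] completed their proof with a uniform law of iterated logarithm for Vapnik–Chervonenkis (VC) classes, and suggested that the method extends to other families.

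For general exponential families, Redner and Walker [19] obtain a consistent root of the likelihood equations, which is a local statement. Lecestre [16] obtains squared Hellinger risk of order $\log n/n$ under a VC condition, for estimators that do not maximize a likelihood. The order selection results of Keribin [15] and Nguyen and Nguyen [18] assume a compact parameter set. Gassiat and van Handel [12] remove the bound on the order for location mixtures with compact or slowly growing parameter sets.

The main result of this paper, Theorem 1, is one inequality for all exponential families. It needs no compactness, identifiability, bounded densities or finite Fisher information. It shows that a component with natural parameter $\theta\in\mathbb R^D$ can gain little more than $\frac{D-1}{2}\log|\theta|$ in log-likelihood.

Section 2 describes the approach, and Section 3 proves the inequality. In Section 4 we assume that the true component parameters are interior points. We derive consistency, rates and order consistency, and we show that the constant $(D-1)/2$ cannot be lowered.

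## 2 Outline of the approach

Let $\lambda$ be a $\sigma$-finite measure on a measurable space $\mathcal X$ and let $T:\mathcal X\to\mathbb R^D$ be measurable. Put

$$\psi(\theta)=\log\int e^{\theta\cdot T}d\lambda,\qquad \Theta=\{\theta:\psi(\theta)<\infty\},\qquad f_\theta=e^{\theta\cdot T-\psi(\theta)}.$$

Let $\mathcal G_K$ be the set of all $G=(p_j,\theta_j)_{j\le K}$ with $p_j\ge0$, $\sum p_j=1$ and $\theta_j\in\Theta$, and write $f_G=\sum p_jf_{\theta_j}$. The observations $Y_1,Y_2,\dots$ are i.i.d. with a $\lambda$-density $f_0$, which is arbitrary until Section 4. We write $Eg=\int gf_0\,d\lambda$ and

$$L_n(G)=\sum_{i=1}^n\log f_G(Y_i),\qquad L_n^0=\sum_{i=1}^n\log f_0(Y_i),\qquad h^2(G)=1-\int\sqrt{f_Gf_0}\,d\lambda .$$

The closed Euclidean ball of radius $r$ about the origin is $B_r$. The constant $C$ may change from line to line.

The proofs in [1, 8] count the observations in a level set of a degenerate component and charge each of them with the maximal height of that component. The level sets of any exponential family are preimages of half-spaces, so they form a VC class. The other ingredients do not carry over. The height may be infinite, as for a Gamma density with shape below one, and there is no general formula for the probability of a level set.

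We therefore count components rather than observations. The scheme is as follows.

1. At resolution $1/R$, the points $T(Y_i)$ lie in a convex body on which every $\log f_\theta$ with $|\theta|\approx R$ has a moderate upper bound. Such a component matters only on a thin cap of the body.
2. Up to logarithmic factors there are at most $R^{(D-1)/2}$ essentially different caps.
3. Once the caps are fixed, the mixture is nearly a polynomial of degree $O(\log n)$ in its parameters. The log-likelihood ratio of such a model grows only with the logarithm of the degree.

## 3 A uniform law of iterated logarithm for the likelihood

Put $M_n=2+\max_{i\le n}\big(|T(Y_i)|+|\log f_0(Y_i)|\big)$.

**Theorem 1.** *Let $\gamma>(D-1)/2$. There are constants $c,C>0$, depending only on $D$ and $\gamma$, with the following property. For each $x>0$ there is an event of probability at least $1-e^{-x}$ on which*

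$$L_n(G)-L_n^0\le\gamma\sum_{j=1}^K\log(1+|\theta_j|)-c\,n\,h^2(G)+CK\log(KM_n\log n)+Cx \tag{1}$$

*for all $n\ge3$, all $K\ge1$ and all $G\in\mathcal G_K$.*

The proof needs two lemmas. The first is a version for affine functions of the economic cap covering of Bárány and Larman [4]. Its exponent is that of Dudley's polytope approximation [11]. The use of caps of fixed width, and the balancing of volumes against polar volumes, follow Arya et al. [2, 3].

We use two standard facts about a convex body in $\mathbb R^D$. By John's theorem it lies between $z+\mathcal E$ and $z+D\mathcal E$ for some point $z$ and some centred ellipsoid $\mathcal E$. Its points within distance $w$ of the boundary have volume at most $w$ times its surface area.

**Lemma 2.** *Let $M,R\ge1$ and $\Lambda\ge\max(M,4)$. Let $\Omega=\Omega_0+B_{1/R}$, where $\Omega_0\subset B_M$ is nonempty, compact and convex. Let $\mathcal U$ be the set of affine functions $u$ with*

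$$R\le1+|\nabla u|\le2R,\qquad |\max\nolimits_\Omega u|\le\Lambda,$$

*and put $\operatorname{cap}_a(u)=\{t\in\Omega:u(t)\ge-a\Lambda\}$. There is a set $\mathcal N\subset\mathcal U$ with*

$$|\mathcal N|\le C(D)\,R^{(D-1)/2}\Lambda^{D+1}$$

*such that every $u\in\mathcal U$ has a partner $u^0\in\mathcal N$ with*

$$|u-u^0|\le1\ \text{ on }\operatorname{cap}_2(u^0),\qquad u\le-\Lambda\ \text{ on }\Omega\setminus\operatorname{cap}_2(u^0). \tag{2}$$

*Proof.* Let $u\in\mathcal U$, $a\in\{2,3\}$ and $0<\varepsilon\le1$. For every affine $v$,

$$|v-u|\le\varepsilon\text{ on }\operatorname{cap}_a(u)\quad\Longrightarrow\quad v\le-a\Lambda+\varepsilon\text{ on }\Omega\setminus\operatorname{cap}_a(u). \tag{3}$$

Indeed, the segment from a maximum point $t_0$ of $u$ to a point outside the cap contains a point $t_1$ with $u(t_1)=-a\Lambda$. Then $v(t_0)\ge-\Lambda-\varepsilon\ge-a\Lambda+\varepsilon\ge v(t_1)$, so $v$ does not increase along the segment. In particular, the first part of (2) implies the second.

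Choose $u_1,u_2,\dots\in\mathcal U$ for as long as possible, subject to

$$\max_{\operatorname{cap}_2(u_i)}|u_j-u_i|>1\qquad\text{for }i<j. \tag{4}$$

It suffices to bound the length $J$ of any finite sequence of this kind. Put $\Omega_i=\operatorname{cap}_3(u_i)$. A maximum point of $u_i$ lies in a ball of radius $1/R$ contained in $\Omega$. On this ball $u_i$ varies by at most $4$, so the ball lies in $\Omega_i$. Choose John ellipsoids with $z_i+\mathcal E_i\subset\Omega_i\subset z_i+D\mathcal E_i$.

*Polar volumes.* Identify affine functions with points of $\mathbb R^{D+1}$ and let

$$\mathcal V_i=\{v:|v-u_i|\le\tfrac12\text{ on }\Omega_i\}.$$

These sets are disjoint. For if $v\in\mathcal V_i\cap\mathcal V_j$ with $i<j$, then $v\ge-2\Lambda-\frac12$ on $\operatorname{cap}_2(u_i)$. By (3) this cap lies in $\Omega_j$, so $|u_j-u_i|\le1$ on it, contrary to (4).

The set $\mathcal V_i$ contains all $v$ with $|(v-u_i)(z_i)|\le\frac14$ and $4D\,\nabla(v-u_i)$ in the polar of $\mathcal E_i$. Its volume is therefore at least $1/(C\operatorname{vol}\mathcal E_i)$. Every $v\in\mathcal V_i$ has $|\nabla v|\le3R$, because $\Omega_i$ contains a ball of radius $1/R$. By (3) it also has $|\max_\Omega v|\le2\Lambda$. The functions with these two properties fill a volume $4\Lambda\operatorname{vol}B_{3R}$. Hence

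$$\sum_{i\le J}\frac1{\operatorname{vol}\mathcal E_i}\le CR^D\Lambda. \tag{5}$$

*Volumes.* For an interior point $t$ of $\Omega$, consider the Macbeath region $S=\{w:t\pm w\in\Omega\}$ and the norm

$$\|v\|_t=|v(t)|+(2D+1)\max_{w\in S}|\nabla v\cdot w|.$$

Suppose $t\in z_i+\frac12\mathcal E_i$. Then $S\supset\frac12\mathcal E_i$, so $\Omega_i\subset t+(2D+1)S$ and $\|v\|_t\ge\max_{\Omega_i}|v|$. Moreover $u_i(t)\ge-3\Lambda$ and $u_i(t\pm w)\le\Lambda$ for $w\in S$, which gives $\|u_i\|_t\le(8D+7)\Lambda$.

By (4), the functions $u_i$ with $t\in z_i+\frac12\mathcal E_i$ are thus $1$-separated in a ball of radius $(8D+7)\Lambda$ of a normed space of dimension $D+1$. So $t$ belongs to at most $C\Lambda^{D+1}$ of the sets $z_i+\frac12\mathcal E_i$.

If $R\ge2$, then $|\nabla u_i|\ge R/2$, and $\Omega_i$ lies within distance $8\Lambda/R$ of the boundary of $\Omega$. Since $\Omega\subset B_{2\Lambda}$, the union of the $\Omega_i$ has volume at most $C\Lambda^D/R$. For $R<2$ this bound is trivial. Hence

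$$\sum_{i\le J}\operatorname{vol}\mathcal E_i\le C\Lambda^{2D+1}/R. \tag{6}$$

By (5), (6) and the Cauchy–Schwarz inequality, $J^2\le CR^{D-1}\Lambda^{2D+2}$. □

The second lemma is a likelihood ratio inequality in the spirit of Wong and Shen [22]. Its complexity term depends neither on the sample size nor on the distribution.

We use Warren's theorem [21] in the form given by Goldberg and Jerrum [14]. It implies that $S$ polynomials of degree at most $\Delta\ge1$ in $W$ real variables take at most $(8e\Delta S)^W$ sign patterns in $\{-,0,+\}^S$. We also use Auerbach's lemma: a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

**Lemma 3.** *For $s\in(0,1)$ there are $c\in(0,1]$ and $C$, depending only on $s$, with the following property. Let $V$ be a space of bounded measurable functions which contains the constants and has dimension at most $N$. Let $\Phi:\mathbb R^W\to V$ be a polynomial map of degree at most $\Delta\ge1$. Let $m\in\mathbb N$ and $\tau>0$. On an event of probability at least $1-e^{-\tau}$,*

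$$\sum_{i=1}^n\log g(Y_i)\le nE\big[g-1-c(\sqrt g-1)^2\big]+CW\log(2NW\Delta)+\tau/s^2$$

*for all $m\le n\le2m$ and all nonnegative $g$ in the image of $\Phi$.*

*Proof.* The functions in $V$ that vanish $f_0\,d\lambda$-almost everywhere all vanish outside one null set. We discard this set.

The function $H(z)=z^2/(1+|z|)$ is even and convex, and $H(z)\le\min(z^2,|z|)\le2H(z)$. By strict concavity and a comparison at $0$ and at $\infty$, there is $c_1=c_1(s)>0$ with

$$(1+sz)^s\le1+s^2z-2c_1H(z)\qquad(z\ge-1). \tag{7}$$

Write $\phi=g-1$. For $\rho\in\{1,2,4,\dots\}$ let $\mathcal F_\rho$ be the set of those $\phi$ with $\rho\le1+mEH(\phi)<2\rho$.

*Discretization.* The set $\{v\in V:EH(v)\le2\rho/m\}$ is the unit ball of a norm and contains $\mathcal F_\rho$. Let $(e_k)$ be an Auerbach basis, so that all members of $\mathcal F_\rho$ have coordinates in $[-1,1]$. Put $\delta=1/(2N^2\rho)$ and $F=N\delta\max_k|e_k|$. By convexity,

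$$EH(F)\le N\delta\sum_kEH(e_k)\le1/m. \tag{8}$$

Comparing the coordinates of $\Phi-1$ with the multiples of $\delta$ in $[-1,1]$ involves at most $5N^3\rho$ polynomials. They have at most $(40e\Delta N^3\rho)^W$ sign patterns. Choose one representative $\phi_0\in\mathcal F_\rho$ for each pattern that occurs in $\mathcal F_\rho$.

If $\phi$ has representative $\phi_0$, the coordinates of $\phi-\phi_0$ are at most $\delta$ in absolute value. So $\phi-\phi_0$ lies in the convex hull of the functions $\pm N\delta e_k$. Every $w$ in this hull satisfies $|w|\le F$. Put $b=1+s\phi_0\ge1-s$ and

$$J_w=\mathbf 1_{\{F\le1\}}\Big(s\log b+\frac{s^2w}{b}\Big)+\mathbf 1_{\{F>1\}}\,s\log(b+sF)-s^2E(\phi_0+w).$$

Since the logarithm is concave and increasing, $s^2\log g\le s\log(1+s\phi)\le J_{\phi-\phi_0}+s^2E\phi$. As $J_w$ is affine in $w$,

$$s^2\sum_{i=1}^n\log g(Y_i)\le ns^2E\phi+\max_{w=\pm N\delta e_k}\ \sum_{i=1}^nJ_w(Y_i). \tag{9}$$

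*Exponential moments.* On $\{F\le1\}$ expand the exponential to second order. On $\{F>1\}$ use $(b+sF)^s\le b^s+s^2Fb^{s-1}$ and $F\le2H(F)$. In both cases

$$e^{J_w+s^2E(\phi_0+w)}\le b^s+s^2wb^{s-1}+CH(F).$$

We have $|b^{s-1}-1|\le C\min(|\phi_0|,1)$ and $\min(|\phi_0|,1)^2\le2H(\phi_0)$. Treating the same two cases gives $|w|\,|b^{s-1}-1|\le c_1H(\phi_0)+CH(F)$. With (7),

$$e^{J_w+s^2E(\phi_0+w)}\le1+s^2(\phi_0+w)-c_1H(\phi_0)+CH(F).$$

Take expectations and use (8), $1+z\le e^z$ and $mEH(\phi_0)\ge\rho-1$. We obtain

$$Ee^{J_w}\le e^{(C_1-c_1\rho)/m}$$

with $C_1=C_1(s)$. Thus $\exp\{\sum_{i\le n}J_w(Y_i)+n(c_1\rho-C_1)/m\}$ is a nonnegative supermartingale starting at one.

*Union bound.* Let

$$Z=\sum_\rho2N(40e\Delta N^3\rho)^We^{-c_1\rho/2}.$$

From $e^{-z}\le(W+1)!/z^{W+1}$ we get $\log Z\le CW\log(2NW\Delta)$. By the maximal inequality, the supermartingale belonging to $(\rho,\phi_0,w)$ ever exceeds $Ze^{\tau+c_1\rho/2}$ with probability at most $Z^{-1}e^{-\tau-c_1\rho/2}$. Summed over all $\rho$, all representatives and all $w=\pm N\delta e_k$, these probabilities are at most $e^{-\tau}$.

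Outside the exceptional event, the maximum in (9) is at most $2C_1-c_1\rho/2+\log Z+\tau$ for $m\le n\le2m$. Finally $(\sqrt g-1)^2\le2H(\phi)$, so $\rho\ge nE(\sqrt g-1)^2/8$. Division by $s^2$ gives the claim. □

*Proof of Theorem 1.* Fix $s\in(0,1)$ with $(D-1)/(2s^2)<\gamma$. Below, $m\ge2$, $M\ge2$ and $R\ge1$ are powers of two. To given $n$ and $G$ we assign $m$, $M$ and $R_1,\dots,R_K$ by

$$m\le n<2m,\qquad M_n\le M<2M_n,\qquad R_j\le1+|\theta_j|<2R_j .$$

*Step 1: the convex bodies.* Let $A_M=\{|T|+|\log f_0|\le M\}$. For each $(m,M,R)$ partition $B_M$ into at most $(5MR)^D$ Borel cells of diameter at most $1/R$. Call a cell $Q$ heavy if

$$P\big(Y_1\in A_M,\ T(Y_1)\in Q\big)\ge\eta:=e^{-x}(5mMR)^{-D-2}.$$

Consider the event that some $Y_i$ with $i\le2m$ lies in $A_M$ while $T(Y_i)$ lies in no heavy cell. Its probability is at most $2e^{-x}/(25mMR)$. The sum over all $(m,M,R)$ is below $e^{-x}/2$, and we exclude all these events.

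Triples without a heavy cell can now be ignored. For the others, let $\Omega_0$ be the closed convex hull of the heavy cells, and put

$$\Omega=\Omega_0+B_{1/R},\qquad\Lambda=M+4+\log(K/\eta).$$

Let $\mathcal N$ be given by Lemma 2. For given $(m,M,K,R)$ these objects are not random. We write $\Omega_j,\Lambda_j,\mathcal N_j$ when $R=R_j$. Then $Y_i\in A_M$ and $T(Y_i)\in\Omega_j$ for all $i\le n$ and $j\le K$.

For $p_j>0$ put $u_j(t)=\log p_j+\theta_j\cdot t-\psi(\theta_j)$. If $t$ lies in a heavy cell $Q$ for $R=R_j$, then $f_0\le e^M$ on $A_M$ yields

$$1\ge\int_{A_M\cap T^{-1}Q}e^{u_j(T)}d\lambda\ge e^{u_j(t)-2}e^{-M}\eta .$$

Since $u_j$ is affine and $|\theta_j|\le2R_j$, it follows that $u_j\le\Lambda_j$ on $\Omega_j$.

*Step 2: a polynomial model.* Call $j$ active if $p_j>0$ and $\max_{\Omega_j}u_j\ge-\Lambda_j$. For active $j$, let $u_j^0\in\mathcal N_j$ be a partner of $u_j$ and put $S_j=A_M\cap T^{-1}\operatorname{cap}_2(u_j^0)$. For the other $j$ write $u_j^0=\emptyset$. We call

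$$\ell=\big(m,M,K,(R_j,u_j^0)_{j\le K}\big)$$

the label of $(n,G)$. The set of possible labels is countable and not random.

Let $P_\Delta$ be the Taylor polynomial of the exponential function, with a degree $1\le\Delta\le C\log m$ such that $|P_\Delta(z)e^{-z}-1|\le1/(2m)$ for $|z|\le1$. For a label $\ell$ and affine functions $v_1,\dots,v_K$ put

$$\Phi_\ell(v_1,\dots,v_K)=\frac1m+\Big(1+\frac1m\Big)\sum_{j\text{ active}}\mathbf 1_{S_j}\frac{e^{u_j^0(T)}}{f_0}P_\Delta\big(v_j(T)\big).$$

This is a map as in Lemma 3, with $W=K(D+1)$ and $N=1+K(\Delta+1)^D$.

Let $g$ be its value at $v_j=u_j-u_j^0$, and let $r=f_G/f_0$. Then

$$r(Y_i)\le g(Y_i)\quad(i\le n),\qquad 0\le g\le\bar g:=r+\frac{1+2r}m\quad\text{on }\{f_0>0\}. \tag{10}$$

Indeed, by (2) the $j$th summand equals $p_jf_{\theta_j}/f_0$ on $S_j$, up to a relative error $1/(2m)$. If $j$ is not active, or if $Y_i\notin S_j$, then $p_jf_{\theta_j}(Y_i)/f_0(Y_i)\le e^{M-\Lambda_j}\le1/(Km)$.

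*Step 3: summing over labels.* We use a weighted union bound, as in Barron and Cover [5]. Apply Lemma 3 to $\Phi_\ell$ with

$$\tau_\ell=x+\log2+\sum_{j=1}^K\log\big(2(|\mathcal N_j|+1)\Lambda_j^5\big).$$

Each $\Lambda_j$ is at least as large as $M$, $1+\log_2m$ and $2+\log_2R_j$. Hence

$$\prod_j\Lambda_j^5\ge M(1+\log_2m)^2\prod_j(2+\log_2R_j)^2 .$$

Summing first over the pairs $(R_j,u_j^0)$ and then over $K$, $M$ and $m$ gives $\sum_\ell e^{-\tau_\ell}\le e^{-x}/2$. So, with probability at least $1-e^{-x}$, all $n$ and $G$ satisfy

$$L_n(G)-L_n^0\le nE\chi(g)+CK\log(KM_n\log n)+\tau_\ell/s^2, \tag{11}$$

where $\chi(z)=z-1-c(\sqrt z-1)^2$.

The function $\chi$ is increasing, and $(\sqrt{\bar g}-1)^2\ge\frac12(\sqrt r-1)^2-(\bar g-r)$. By (10) and $Er\le1$,

$$E\chi(g)\le E\Big[r-1-\frac c2(\sqrt r-1)^2\Big]+\frac6m=\Big(1-\frac c2\Big)(Er-1)-c\,h^2(G)+\frac6m .$$

Hence $nE\chi(g)\le-c\,n\,h^2(G)+12$. By Lemma 2,

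$$\tau_\ell\le x+\frac{D-1}2\sum_j\log R_j+C\sum_j\log\Lambda_j,$$

and the definition of $\Lambda_j$ gives

$$\log\Lambda_j\le C\log(KM_n\log n)+x/K+\log(1+\log R_j).$$

For every $\varepsilon>0$ the last term is at most $\varepsilon\log R_j+C(\varepsilon)$. By the choice of $s$,

$$\tau_\ell/s^2\le\gamma\sum_j\log R_j+CK\log(KM_n\log n)+Cx .$$

Inserting both bounds into (11) proves (1). □

## 4 Consequences for the penalized MLE

From now on we assume:

**(A)** $f_0=f_{G_0}$ for some $G_0\in\mathcal G_{K_0}$ whose parameters $\theta_{0j}$ are interior points of $\Theta$.

The last requirement is automatic when $\Theta$ is open, as in all five examples above. Under (A), $|T(Y_1)|$ has an exponential moment and $|\log f_0|\le C(1+|T|)$. Thus $M_n=O(\log n)$ almost surely. Also, almost surely (1) holds for some finite $x$. Hence almost surely there is an $n_0$ such that

$$L_n(G)-L_n(G_0)\le\gamma\sum_j\log(1+|\theta_j|)-c\,n\,h^2(G)+CK\log(K\log n) \tag{12}$$

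for all $n\ge n_0$, all $K$ and all $G\in\mathcal G_K$.

For a penalty $q_n:\Theta\to(-\infty,\infty]$ put $PL_n(G)=L_n(G)-\sum_jq_n(\theta_j)$. Infinite values allow for constraints and for curved subfamilies. A *penalized MLE* is any $\hat G_n\in\mathcal G_K$ at which $PL_n$ is within $1$ of its supremum over $\mathcal G_K$.

For statements about parameters we use one more condition, which also holds in the five examples:

**(B)** $\lambda(T\in\Pi)=0$ for every affine hyperplane $\Pi\subset\mathbb R^D$.

**Corollary 4.** *Assume (A) and fix $K\ge K_0$. Suppose that for some $\gamma>(D-1)/2$ and constants $b_n\ge0$,*

$$q_n(\theta)\ge\gamma\log(1+|\theta|)-b_n\quad(\theta\in\Theta),\qquad q_n(\theta_{0j})\le b_n\quad(j\le K_0). \tag{13}$$

*Then almost surely penalized MLEs exist for all $n\ge3$, and they satisfy*

$$h^2(\hat G_n)=O\Big(\frac{b_n+\log\log n}{n}\Big).$$

*Suppose in addition that $b_n=o(n)$, that (B) holds, and that only one mixing measure with at most $K$ atoms yields $f_0$. Then almost surely the mixing measure of $\hat G_n$ converges weakly to that of $G_0$.*

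*Proof.* By (1) and (13) the supremum of $PL_n$ is finite. Splitting a component of $G_0$ shows that it is at least $L_n(G_0)-Kb_n$. So (12) gives

$$c\,n\,h^2(\hat G_n)\le2Kb_n+1+CK\log(K\log n).$$

For the second claim, consider any sequence $G_n\in\mathcal G_K$ with $h(G_n)\to0$. Along a subsequence, $f_{G_n}\to f_0$ almost everywhere, the weights converge to limits $p_j$, and each component parameter $\theta$ behaves in one of two ways.

* We have $|\theta|\to\infty$, $\theta/|\theta|\to\xi$ and $\psi(\theta)/|\theta|\to a\in[-\infty,\infty]$. Then $f_\theta\to\infty$ on $\{\xi\cdot T>a\}$, which is a null set by Fatou's lemma. By (B), $f_\theta\to0$ almost everywhere.
* We have $\theta\to\theta^\infty$ and $\psi(\theta)\to a$, where $a\ge\psi(\theta^\infty)$ by Fatou's lemma. Then $f_\theta\to0$ if $a=\infty$. Otherwise $\theta^\infty\in\Theta$ and $f_\theta\to e^{\psi(\theta^\infty)-a}f_{\theta^\infty}$.

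Since $f_0$ integrates to one, every component with $p_j>0$ is of the second kind, with $a=\psi(\theta^\infty)<\infty$. The mixing measures therefore converge along the subsequence to one that has at most $K$ atoms and yields $f_0$. Uniqueness completes the proof. □

**Remark 1.** Let the family be minimal, that is, $T$ does not lie in one hyperplane almost everywhere. Fix an interior point $\theta_*$ of $\Theta$. The conjugate prior of weight $w_n>0$ corresponds to the penalty $q_n(\theta)=w_n\,\mathrm{KL}(f_{\theta_*},f_\theta)$. The divergence is convex in $\theta$, continuous near $\theta_*$ and zero only at $\theta_*$, so it grows at least linearly. Hence (13) holds with $b_n=C(1+w_n+\log^+(1/w_n))$. Every weight with $w_n=o(n)$ and $\log^+(1/w_n)=o(n)$ therefore gives strong Hellinger consistency. A fixed prior gives $h^2=O(\log\log n/n)$.

**Remark 2.** The penalty $w_n(\operatorname{tr}\Sigma^{-1}+\log|\Sigma|)$ for multivariate normal mixtures [1, 8] does not involve the means. At an exact maximizer, however, the mean of each component with positive weight is a weighted average of the observations. For these components

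$$\log(1+|\theta|)\le\log(1+\operatorname{tr}\Sigma^{-1})+\log M_n+C.$$

The penalty is at least $\frac12w_n\operatorname{tr}\Sigma^{-1}$. So the proof of Corollary 4 applies to exact maximizers, with the weights and rates of Remark 1.

We turn to the number of components. For a fixed penalty $q$ and a charge $\beta_n$ per component, put

$$I_n(K)=\sup_{\mathcal G_K}PL_n-K\beta_n .$$

BIC corresponds to $\beta_n=\frac{D+1}2\log n$.

**Corollary 5.** *Assume (A), and that $f_0$ is not a Hellinger limit of mixtures with fewer than $K_0$ components. Let $q$ be finite at the $\theta_{0j}$, and let $\beta_n=o(n)$.*

*(a) Suppose $q(\theta)\ge\gamma\log(1+|\theta|)-b$ for some $\gamma>(D-1)/2$ and some $b$. Let $K_n\ge K_0$ and $\beta_n/\log(K_n\log n)\to\infty$. Then almost surely $K_0$ is eventually the unique maximizer of $I_n$ over $K\le K_n$.*

*(b) Suppose $q(\theta)\ge\alpha|\theta|-b$ for some $\alpha>0$ and some $b$, as for the conjugate priors of Remark 1. Let $\beta_n/\log\log n\to\infty$. Then almost surely $K_0$ is eventually the unique maximizer of $I_n$ over all $K\ge1$.*

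Under (B), the assumption on $f_0$ holds whenever $K_0$ is the smallest order that represents $f_0$. This follows from the subsequence argument in the proof of Corollary 4.

*Proof.* (a) We have $I_n(K_0)\ge L_n(G_0)-K_0\beta_n-O(1)$. For $K<K_0$, the distance $h$ is bounded away from zero on $\mathcal G_K$. So (12) and $\beta_n=o(n)$ give $I_n(K)-I_n(K_0)\to-\infty$. For $K_0<K\le K_n$, (12) gives

$$I_n(K)-I_n(K_0)\le K\big(b+C\log(K_n\log n)\big)-(K-K_0)\beta_n+O(1).$$

Since $K-K_0\ge K/(K_0+1)$, this is eventually negative for all these $K$ at once.

(b) Fix $\gamma>(D-1)/2$. After moving a constant from $\beta_n$ to $q$, we may assume

$$q(\theta)\ge\gamma\log(1+|\theta|)+\alpha|\theta|/2 .$$

Let $n$ be large and let $G$ have any number of components. Call a component small if $|\theta_j|\le(\log n)^2$ and large otherwise. We reduce the number of components by moment matching, as in Ghosal and van der Vaart [13].

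For small components, $|\theta_j\cdot T(Y_i)|\le(\log n)^4$ for all $i\le n$. On this range the Taylor polynomial of degree $\Delta=\lceil10(\log n)^4\rceil$ approximates the exponential with relative error at most $1/n$. By Carathéodory's theorem we can reweight the small components so that at most $N_n=(\Delta+1)^D+1$ of them keep a positive weight. This can be done while preserving their total weight and the sums $\sum_jp_je^{-\psi(\theta_j)}\theta_j^{\nu}$ over them, for all monomials $\theta^\nu$ of degree at most $\Delta$.

Likewise we can reweight the large components so that at most $n+1$ remain, preserving their total weight and their joint contribution at each observation. The resulting mixture $G'$ satisfies

$$L_n(G)\le L_n(G')+n\log\frac{1+1/n}{1-1/n}\le L_n(G')+3.$$

As $q\ge0$, also $PL_n(G)\le PL_n(G')+3$.

For $G'$, the last term of (12) is at most $C\log n$ per component. For a large component this is less than $\alpha|\theta_j|/2$. Hence, whatever the order of $G$,

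$$PL_n(G)-L_n(G_0)\le CN_n\log n+3\le(\log n)^{4D+2}.$$

So eventually $I_n(K)<I_n(K_0)$ for all $K>K_n:=K_0+2(\log n)^{4D+2}$. Since $\log(K_n\log n)=O(\log\log n)$, part (a) applies. □

The last statement shows that neither the constant $(D-1)/2$ nor the order $\log\log n$ can be improved.

**Proposition 6.** *(a) Consider the Gamma family ($D=2$), the Dirichlet family with $D\ge2$ parameters, the von Mises–Fisher family on $S^{D-1}$ with $D\ge2$, or the $d\times d$ Wishart family with unknown degrees of freedom ($D=d(d+1)/2+1$). Let $K\ge2$ and $q_n(\theta)\le\gamma\log(1+|\theta|)+b_n$ with $0\le\gamma<(D-1)/2$. Then $PL_n$ is unbounded on $\mathcal G_K$ for every sample.*

*(b) Let the family be minimal and let $f_0=f_{\theta_0}$ with $\theta_0$ interior. Then almost surely there are $\theta_n\to\theta_0$ with*

$$\limsup_{n\to\infty}\frac{L_n(\theta_n)-L_n(\theta_0)}{\log\log n}=1.$$

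*Proof.* (a) Let $y=Y_1$ and $\kappa\to\infty$. In the four families, let $\theta(\kappa)$ correspond respectively to

* shape $\kappa$ and mean $y$;
* parameter vector $\kappa y$;
* concentration $\kappa$ and direction $y$;
* $\kappa$ degrees of freedom and scale matrix $y/\kappa$.

In each case $|\theta(\kappa)|=O(\kappa)$. Stirling's formula, or Laplace's method in the third case, gives

$$\log f_{\theta(\kappa)}(y)=\tfrac{D-1}2\log\kappa+O(1).$$

Give this component weight $1/2$ and keep the others fixed. Then $PL_n\ge(\frac{D-1}2-\gamma)\log\kappa-O(1)\to\infty$.

(b) Choose $\xi$ such that $\xi\cdot T(Y_1)$ has variance one. Put $Z_n=\sum_{i\le n}\xi\cdot(T(Y_i)-ET)$ and $\theta_n=\theta_0+\xi Z_n/n$, which lies in $\Theta$ eventually. A Taylor expansion of $\psi$ gives $L_n(\theta_n)-L_n(\theta_0)=(1+o(1))Z_n^2/(2n)$. The classical law of iterated logarithm gives the claim. □

## 5 Conclusion

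The extension to further families suggested in [1] holds for every exponential family. Under (A), one penalty, $\gamma\log(1+|\theta|)$ with $\gamma>(D-1)/2$, gives strong Hellinger consistency at the iterated logarithm rate. It depends on the family only through $D$ and does not depend on $n$. For Gamma, Dirichlet, Wishart and von Mises–Fisher mixtures the constant $(D-1)/2$ is the exact threshold. The same inequality gives strong consistency of BIC on the whole natural parameter space, under the conditions of Corollary 5.

Some points remain open. The case $\gamma=(D-1)/2$ is not decided here. For an individual family, such as the multivariate normal, a smaller $\gamma$ may suffice. We have also not determined the best constant in front of $\log\log n$.
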